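# The Complexity of Approximating Continuous Functions by Sigmoidal Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider networks with one hidden layer of $M$ standard sigmoids, a linear output and arbitrary real weights. We show that such a network, if bounded by 1 on a compact convex set, is uniformly within $\varepsilon$ of a rational spline with at most $4M$ separating hyperplanes and degree polynomial in $M$ and $\log(1/\varepsilon)$. The bound depends neither on the weights nor on the input dimension. This determines, for every continuous function from $[0,1]$ to $[-1,1]$, how many hidden nodes its approximation requires, up to a polynomial in that number and $\log(1/\varepsilon)$ and a constant factor in the error. It also shows that these bounded networks have fat-shattering dimension $O(W\log(M+\log(1/\gamma)))$ at scale $\gamma$, where $W$ is the number of parameters. The results rest on a method for bounding the cancellation between hidden nodes.

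## 1 Introduction

How many nodes does a sigmoidal network need to approximate a given function? Schmitt [15] proved that the $n$-th iterate $p_n$ of $4x(1-x)$ requires $\Omega(n^{1/4})$ nodes at error $O(2^{-n})$, whatever the weights and the depth. He asked for better bounds at restricted depth and for bounds on a fixed function as the error decreases. He also pointed out that his method depends on small upper bounds for the VC dimension.

If the weights are restricted, much is known. Each sigmoid can then be replaced by a spline or a rational function, as in the work of DasGupta and Schnitger [5] and of Siu, Roychowdhury and Kailath [16], and the counting arguments for algebraic gates apply [9, 17]. For arbitrary weights this replacement breaks down already with one hidden layer. A bounded output may be the difference of enormous terms, so no fixed accuracy per node is sufficient.

Existing results avoid the difficulty in several ways. They restrict the inputs to a discrete set [2, 14], assume rational first-layer weights of bounded height [13], or use properties shared by all ridge functions in several variables [6]. For real inputs and weights, Karpinski and Macintyre [11] bound the pseudo-dimension by $O(W^2M^2)$. On a line, Descartes' rule leaves room for exponentially many oscillations, an obstacle noted by Goebbels [8].

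In this paper we remove the restriction on the weights for one hidden layer. Assuming only that the output is bounded on a compact convex set, we simulate the network uniformly by a rational spline of polynomial degree (Theorem 5). The spline has only $O(W)$ real parameters, which gives a nearly linear bound on the fat-shattering dimension for arbitrary real inputs (Theorem 7). On an interval the simulation can be reversed, so the opening question is answered up to a polynomial for each individual function (Theorem 8).

The proof compares two expansions of a node, one in its poles and one in exponentials. Identifying nodes from their poles is an idea used by Fefferman [7]; we need a quantitative version that is uniform in the weights. We also use power sum estimates in the style of Turán [19]. The last step is modelled on the approximate functional equation and the Möbius mollifier for the zeta function [18].

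Section 2 contains the definitions. Section 3 bounds cancellation on a line, Section 4 gives the simulation, and Section 5 derives the bounds on dimension and size. We end with open questions.

## 2 Sigmoidal Networks and Rational Splines

Let $\sigma(y)=1/(1+e^{-y})$. A *network with $M$ hidden nodes* is a function
$$f(x)=c_0+\sum_{j=1}^M c_j\,\sigma(a_j\cdot x+b_j),\qquad x\in\mathbb R^d,$$
with $W=M(d+2)+1$ arbitrary real parameters. We assume $M\ge2$.

Finitely many hyperplanes divide a convex set $K$ into *cells*, the sets of points with the same position relative to each hyperplane. A *rational spline of degree $r$* agrees on each cell with a rational function of degree at most $r$ that has no pole there. It need not be continuous.

A class of functions *$\gamma$-shatters* points $x_1,\dots,x_P$ if there are reals $r_i$ such that every choice between $f(x_i)\ge r_i+\gamma$ and $f(x_i)\le r_i-\gamma$ is realized by some $f$ in the class. The largest such $P$ is the *fat-shattering dimension* at scale $\gamma$. It governs the sample complexity of regression [1].

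Besides the classical inequalities of Markov, Remez and Jackson we use three results.

- For large $x$ and $x^{2/3}\le y\le x$, the interval $[x,x+y]$ contains at least $y/(3\log x)$ primes (Ingham [10]).
- A real linear combination $v$ of $m$ real exponentials satisfies $|v'(0)|\le(2m/r)\max_{[-r,r]}|v|$ (Borwein and Erdélyi [4]).
- For $P\ge W$, any $P$ polynomials of degree at most $\Delta\ge1$ in $W$ variables have at most $(8e\Delta P/W)^W$ sign patterns (Warren [20]; see [9]).

## 3 Bounds on Cancellation

We show that nodes can cancel each other to high precision only if their poles, or their exponential frequencies, almost coincide. Nodes that are far into saturation are expanded in exponentials, and the others in poles. Prime indices show that both expansions can be truncated. The main task is to exclude cancellation between the two truncated sums.

We work with $\beta(s)=1/(e^s-1)$, using
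$$\sigma(y)=\beta(-y)-2\beta(-2y),\qquad \beta(-s)=-1-\beta(s).\tag{1}$$
In Sections 3 and 4 a *node* is a term $c_j\beta(s_j)$ with $s_j$ affine. Let $m$ be a sufficiently large integer bounding the number of nodes, and put
$$\eta=\frac1{10m},\quad \delta=e^{-m^2},\quad Q=m^{60},\quad B=Q^6,\quad R=B^{40},\quad N=R^{100}.$$
Implied constants and the positive constants $c$ are absolute. Note that $N^{O(m)}=e^{O(m\log m)}$. We write $X\lesssim Y$ for $X\le e^{O(m^6)}Y$.

A *functional* is a map $\mu(\varphi)=\sum_j\gamma_j\varphi(\xi_j)$ with at most $m$ points $\xi_j$ in $\mathbb C$ or $\mathbb C^2$, of modulus at most $\delta^{1/4}$. Its *norm* $\|\mu\|$ is its largest modulus on a monomial of degree less than $m$ in each variable.

A *block with base $\lambda$* is a power sum $\sum_j\gamma_j\lambda_j^n$ with at most $m$ terms and $|\lambda_j/\lambda-1|\le\sqrt\delta$. Its *size* is the norm of the functional with coefficients $\gamma_j$ and points $\lambda_j/\lambda-1$. Its *envelope* at $n$ is its size times $|\lambda|^n$.

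**Lemma 1**

*(a) If $\varphi$ is holomorphic and bounded by 1 on a polydisc of radius $N^{-O(1)}$ about 0, then $|\mu(\varphi)|\le N^{O(m)}\|\mu\|$.*

*(b) Let the points be in $\mathbb R^2$ and of modulus at most $\sqrt\delta$. Among any $2m$ integers $k\in[1,N]$ there is one for which the image of $\mu$ under $(y_1,y_2)\mapsto y_1+iky_2$ has norm at least $N^{-O(m)}\|\mu\|$.*

*(c) Let a power sum $v_n$ with at most $A$ terms contain a block with base $\lambda$. Let all other bases be at distance at least $\delta^2|\lambda|$ from those of the block. Then among any $mA+1$ consecutive integers in $[0,2N]$ there is an $n$ at which $|v_n|$ is at least $e^{-O(m^3A)}$ times the envelope.*

**Proof.** (a) Replace $\varphi$ by its interpolation polynomial on the grid formed by the coordinates of the points. For radius $r\le1$, Hermite's integral formula bounds the sum of the moduli of its coefficients by $(8/r)^{2m}$.

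(b) For $r\le2m-2$, the value $\mu((y_1+iky_2)^r)$ is a polynomial in $k$. Its coefficients are the moments of total degree $r$, multiplied by binomial coefficients and powers of $i$. Apply (a) to the images and use Lagrange interpolation.

(c) Scale so that $\lambda=1$. Let $\Pi(\zeta)$ be the product of $(\zeta-\lambda')/\max(1,|\lambda'|)$ over the other bases $\lambda'$. On the block, $|\Pi|\ge(\delta^2/4)^A$. The polynomial $1-\prod_j(1-\Pi(\zeta)/\Pi(\lambda_j))$, with $j$ ranging over the block, is 1 on the block and 0 at the other bases. Its coefficients are $e^{O(m^3A)}$. Multiplying it by $(\zeta-1)^r$ expresses $\sum_j\gamma_j\lambda_j^n(\lambda_j-1)^r$ through $v_n,\dots,v_{n+mA}$. Part (a) removes the factor $\lambda_j^n$. □

We use (a) throughout to pass from estimates for single terms to estimates for functionals. It also permits changes of coordinates and multiplication by nonvanishing functions, at a cost $N^{O(m)}$, whenever these and their inverses are polynomially bounded on such a polydisc.

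Consider now
$$g(x)=c_0+\sum_jc_j\beta(b_j-a_jx),\qquad a_j>0,\quad b_j\ne0.$$
Put $t_j=b_j/a_j$, $w_j=2\pi/a_j$ and $z_{jk}=t_j+ikw_j$. For $n\ge1$, the $n$-th Taylor coefficient of $\beta(b_j-a_jx)$ at 0 is
$$\frac1{a_j}\sum_{k\in\mathbb Z}z_{jk}^{-n-1}\;=\;\pm\sum_{l\ge1}e^{-l|b_j|}\frac{(\pm la_j)^n}{n!},\tag{2}$$
where $\pm$ is the sign of $b_j$. We call the $z_{jk}$ *poles* and the $\pm la_j$ *frequencies*.

By the pigeonhole principle choose $T_1\in[Q\sqrt N,2Q\sqrt N]$ and $T_2\in[N/Q,2N/Q]$ such that no $|b_j|$ lies in either interval $(T_i/(1+5\eta),T_i]$. A node is *slow* if $|b_j|<T_1$, *fast* if $|b_j|>T_2$, and *middle* otherwise. Let $L=\lceil(1+3\eta)N/T_2\rceil$.

Link two nodes that are not fast if both $\log a_j$ and $b_j$ differ by at most $\delta$. Link two fast nodes if their $b_j$ have the same sign and their $\log a_j$ differ by at most $\delta$. The connected components are *clusters*. The index $C$ denotes the parameters of a fixed member of the cluster $C$. If $C$ is not fast, $\|C\|$ is the norm of the functional with coefficients $c_j$ and points $(\log(a_j/a_C),\,b_j-b_C)$. The terms of (2) with $j\in C$ and one fixed $k$ or $l$, multiplied by $c_j$, form a *line* $(C,k)$ or $(C,l)$.

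Let $S_n$ be the sum of the pole terms with $|k|\le N^2$ of the nodes that are not fast. Let $G_n$ be the sum of the frequency terms with $l\le L$ of the fast nodes. Thus $S_n$ and $n!\,G_n$ are power sums.

Link two poles in $S_n$ if their ratio is within $2\delta$ of 1. Link two frequencies in $G_n$ if their ratio lies in $[e^{-\delta},e^\delta]$. These components are *groups*. A group contains at most one term of each node, since a shortest chain between two such terms would have at most $m$ links. Hence groups are blocks. Each line lies in a single group, except possibly the lines $k=0$ of slow clusters. With that exception, a pole line has size at most $N^{O(m)}\|C\|$.

Let $E(n)$ be the largest envelope of a pole group containing a term with $|k|\le m^2$. Let $E'(n)$ be the largest envelope of a frequency group, divided by $n!$. Empty maxima are 0. Put $I=[N,(1+\eta)N]$.

**Lemma 2** *Let $n\in I$. If $C$ is not fast, then*
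$$\|C\|\,|z_{C,m^2}|^{-n}\lesssim E(n).\tag{3}$$
*If $C$ is fast and $l>L$, the size $F_C(l)$ of the line $(C,l)$ satisfies*
$$F_C(l)\,(la_C)^n/n!\le e^{-2\sqrt N-10l}E'(n).\tag{4}$$

**Proof.** For (3), let $C$ maximize $\|C\|\,|z_{C,m^2}|^{-n}(|z_{C,m^2}|/w_C)^{m^5}$. The last factor is always between 1 and $e^{m^6}$, so it suffices to treat this $C$.

Let $k\le m^2$ be prime, and let $(C',k')$ be in the group of $(C,k)$. Then $|t_{C'}-t_C|$ and $|k'w_{C'}-kw_C|$ are at most $\sqrt\delta\,w_C$. If $w_{C'}\le\frac23w_C$, call $C'$ *light*. In this case $|z_{C',m^2}|\le|z_{C,m^2}|$, and maximality gives $\|C'\|\le(2/3)^{m^5}\|C\|$.

If $C'$ is not light, then $0<k'<2k$. Nonintegral fractions $k'/k$ with different prime denominators differ by at least $m^{-4}$. So such a cluster occurs with $k'\ne k$ for at most one prime. Discarding these primes leaves at least $2m$.

Apply Lemma 1(b) in the coordinates $(t_j-t_C,\,w_j-w_C)/w_C$. For some remaining $k$, the line $(C,k)$ has size at least $N^{-O(m)}\|C\|$. Delete the light lines from its group. The other lines have the same index $k$ and belong to different clusters, so they are at relative distance at least $\delta^2$. Lemma 1(c) shows that what is left of the group has size at least $e^{-O(m^4)}\|C\|$. The light lines are too small to change this. Since $|z_{Ck}|\le|z_{C,m^2}|$, we obtain (3).

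For (4), take the primes $\ell$ between $(1+\eta)N/T_2$ and $(1+2\eta)N/T_2$. Since $L<2\ell$, the same argument with fractions gives $m$ of them, $\ell_1,\dots,\ell_m$, for which $(C,\ell_i)$ is an entire group.

Interpolate $u^l$ by the powers $u^{\ell_i}$ at the distinct points among $u_j=e^{T_2-|b_j|}\in(0,1]$, using as many powers as points. By Cramer's rule the coefficients are, up to sign, ratios $s_\lambda/s_\mu$ of Schur polynomials with $\lambda\supseteq\mu$. For decreasing positive arguments we have $u^\lambda\le s_\lambda(u)\le s_\lambda(1,\dots,1)u^\lambda$, an estimate also used in [12]. So the coefficients are at most $l^{m^2}$ in modulus, and
$$F_C(l)e^{lT_2}\le m\,l^{m^2}\max_iF_C(\ell_i)e^{\ell_iT_2}.$$
The function $n\log x-xT_2$ decreases for $x\ge(1+\eta)N/T_2$. Its derivative is at most $-\eta T_2/2$ for $x\ge(1+2\eta)N/T_2$. From $\ell_i$ to $l$ it therefore drops by at least $\eta^2N/2+(l-L)\eta T_2/2$. This proves (4). □

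By (3), every pole group has envelope $\lesssim E(n)$. Since $|z_{Ck}|\ge(|k|/N)|z_{C,m^2}|$, the lemma also gives
$$\big|g^{(n)}(0)/n!-S_n-G_n\big|\le e^{-\sqrt N}\max(E(n),E'(n)).\tag{5}$$

**Proposition 3** *There is an integer $n\in I$ with $|S_n+G_n|\ge e^{-N^{1/3}}\max(E(n),E'(n))$.*

**Proof.** Suppose not.

*Step 1. The frequencies do not dominate.* There are at most $2mQ$ frequencies. Every subinterval of $I$ of length $N^{1/10}$ therefore contains $2m^2Q+1$ consecutive integers on which one group attains $E'$. At one of them $|G_n|\ge e^{-O(m^4Q)}E'(n)$, by Lemma 1(c). Since $|S_n|\lesssim E(n)$, our supposition gives
$$E'(n)\le e^{Q^2}E(n)\quad\text{somewhere in each such subinterval.}\tag{6}$$
In particular $E>0$.

*Step 2. Normalization.* Let $E_0(n)$ be the maximum of $\|C\||t_C|^{-n}$ over the middle clusters. Both $E$ and $E_0$ are maxima of $O(m^3)$ geometric sequences. So there is an interval $J\subseteq I$ of length $N/m^5$ on which both are geometric and one of the following holds throughout:
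$$\text{(i)}\ \ E_0\le e^{-Q^4/m}E,\qquad\qquad\text{(ii)}\ \ E_0\ge e^{-Q^4/m}E.$$
We may multiply $g$ and $x$ by nonzero constants. In case (i) we arrange that $E=1$ on $J$. In case (ii) we arrange that $E_0=1$ on $J$, attained by a cluster $C_0$ with $t_{C_0}=1$ and $\|C_0\|=1$.

Call a quantity *negligible* if it is at most $e^{-cQ^4/m}$. By (3), the slow lines with $|k|>Q^3$ are negligible on $J$. Delete them and the middle lines from the pole groups, and call what remains the *slow blocks*. These have at most $3mQ^3$ terms in all, and envelopes at most $e^{Q^4}$ on $J$.

The sequence $|\lambda|^n/n!$ is log-concave, with its peak at $|\lambda|$ and second logarithmic differences about $-1/N$. By (6), on the middle half of $J$ we thus have $E'\le e^{Q^4}$, so that $S_n+G_n$ is negligible there. Moreover, $G_n$ is negligible there unless $n$ is within $2B\sqrt N$ of the modulus of a frequency.

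In case (i) the middle lines are negligible, and some slow block has envelope at least $1/2$. Apply Lemma 1(c) on a run of integers where $G_n$ is negligible. It gives $|S_n+G_n|\ge e^{-O(m^4Q^3)}$, a contradiction. From now on we are in case (ii).

*Step 3. Isolating the central nodes.* Put $u_j=t_j-1$. Call a middle cluster *central* if $|u_C|\le B^2/N$, and let $g_0$ be the sum of the central nodes. Take $\nu$ in the middle third $J'$ of $J$, a number $\tau\in[\sqrt N,2\sqrt N]$, and an integer $p\in[R^2,N/R^2]$. Define
$$x_*=1-\frac{p-i\tau}{\nu},\qquad \Theta_p=\Big(\frac p\nu\Big)^{p+1}\frac{g_0^{(p)}(x_*)}{p!}.$$
We claim that $\Theta_p$ is negligible unless one of the following *obstructions* occurs:

- a fast node has $|la_j-\nu|\le3BN/\sqrt p$ for some $l\le L$;
- a slow node has $|u_j|\le2B^2/N$ and $|kw_j-\tau/\nu|\le5B\sqrt p/N$ for some $1\le k\le Q^3$.

The number $\Theta_p$ is the sum of the Taylor coefficients of $g_0$ with weights $\varrho_n=(p/\nu)^{p+1}\binom np x_*^{n-p}$. We have $|x_*|=1-p/\nu+O(1/N)$. For $|\theta|\le B\sqrt p/N$ the binomial series gives
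$$\sum_n|\varrho_n|e^{\theta(n-\nu)}=e^{-\theta(\nu+1)}\Big(\frac{e^{-\theta}-|x_*|}{p/\nu}\Big)^{-p-1}\le e^{O(1+\theta^2N^2/p)}.$$
So the total weight is $O(1)$. The weight outside the window $|n-\nu|\le BN/\sqrt p$ is at most $e^{-cB^2}$, even after multiplication by $e^{2B^2|n-\nu|/N}$. We may therefore restrict the sum to this window. There $S_n+G_n$ is negligible, and so is $G_n$ in the absence of the first obstruction.

It remains to treat the slow blocks and the noncentral middle lines. Let $z$ be the reference pole of one of them. If $\big|\log|z|\big|>B^2/(10N)$, its envelope is negligible in the window, being at most $e^{Q^4}$ on all of $J$. Otherwise we may extend the sum to all $n$, and
$$\Big|\sum_n\varrho_nz^{-n-1}\Big|=\Big|\frac{p/\nu}{z-x_*}\Big|^{p+1}=O(|z|^{-\nu})\,\big(1+c\phi^2N^2/p^2\big)^{-p/2},$$
where $\phi$ is the angle between $z$ and $x_*$. For $\phi\ge B\sqrt p/N$ the last factor is at most $e^{-cB^2}$. A smaller angle forces $|\mathrm{Re}\,z-1|\le B^2/(2N)$ and $|\mathrm{Im}\,z-\tau/\nu|\le2B\sqrt p/N$. This is impossible for a noncentral middle line, and for a slow block it is the second obstruction. The claim follows.

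*Step 4. The amplitude.* Put $h=R/\sqrt N$. For $\alpha>0$ let $y_j=\log(a_j/\alpha)$ and
$$\Phi(\alpha,\nu,\tau)=\sum_{j\text{ central}}c_j\exp\!\big(-\nu u_j+i\tau y_j-y_j^2/(2h^2)\big).$$
Then $|\Phi|/\sqrt\alpha\le N^{O(m)}$. Say that a central cluster is *near* $\alpha$ if $|y_C|\le Bh$, and let $U$ be the set of $\alpha$ that have a near cluster. The other clusters contribute negligibly to $\Phi/\sqrt\alpha$.

Let $(\nu_c,\tau_c)$ be the centre of $J'\times[\sqrt N,2\sqrt N]$. For $1\le k\le2m$, the sequence $\Phi(a_{C_0},\nu_c+n,\tau_c+nk/N)$ is a power sum with bases $\exp(-u_j+iky_j/N)$. Lemma 1(b,c), applied to $C_0$, gives a value of modulus at least $e^{-O(m^4)}$ with $0\le n\le m^2$.

Let $(\alpha_0,\nu_0,\tau_0)$ maximize
$$\frac{|\Phi|}{\sqrt\alpha}\exp\Big(-m^5\frac{|\nu-\nu_c|}{|J'|}-m^5\frac{|\tau-\tau_c|}{\sqrt N}\Big),$$
and let $Z$ be the value of $|\Phi|/\sqrt\alpha$ there. Then $Z\ge e^{-O(m^4)}$ and $\alpha_0\in U$, and $(\nu_0,\tau_0)$ is at relative distance $O(1/m)$ from the centre. For all $\alpha$,
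$$|\Phi(\alpha,\nu,\tau)|\le e^2Z\sqrt\alpha\qquad\text{if } |\nu-\nu_0|\le N/m^{11},\ |\tau-\tau_0|\le\sqrt N/m^5.\tag{7}$$

From now on $\tau=\tau_0$ and $|\nu-\nu_0|\le N/m^{12}$. We need the following stability property. Let $H(u,y)$ be holomorphic with $|H-1|\le R^{-1/2}$ for $|u|\le B^6/N$ and $|y|\le B^6h$. For $\alpha\in U$, restrict the sum $\Phi$ to the near clusters and multiply its terms by $H(u_j,y_j)$. *This changes $\Phi$ by $O(R^{-1/2}Z\sqrt\alpha)$.*

Indeed, on the rectangle with half-sides $N/B^3$ and $1/(B^2h)$ about $(\nu,\tau)$, the restricted sum differs negligibly from its Taylor polynomial of degree $B$ in each variable. By (7) and Markov's inequality, its derivative of order $(r,r')$ at the centre is
$$O(Z\sqrt\alpha)\,(B^5/N)^r(B^4h)^{r'}\qquad(r,r'\le B).$$
Up to a unimodular factor, this derivative is the sum with $u_j^ry_j^{r'}$ inserted. Expand $H-1$ and use Cauchy's estimates. The terms with $r>B$ or $r'>B$ are negligible by Lemma 1(a).

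*Step 5. Two relations.* First take $p=h^{-2}$ and expand $g_0$ in exponentials. Up to a constant factor of modulus at least $1/N$, the term $(j,l)$ of $\Theta_p$ is
$$c_j\exp\!\big(p(1+y_j-e^{y_j})+i\tau(e^{y_j}-1)-\nu u_je^{y_j}\big),\qquad\text{with }\alpha=\nu/l.$$
The clusters not near $\nu/l$ have negligible total over all $l$. For the others this is the term of $\Phi$ multiplied by $H$, where $\log H=O(B^{18}R^2/\sqrt N)$. In the absence of obstructions, therefore,
$$\sum_{\alpha=\nu/l\in U}\big(\Phi(\alpha,\nu,\tau)+O(R^{-1/2}Z\sqrt\alpha)\big)\quad\text{is negligible.}\tag{8}$$

Next take $p=\lceil\tau^2h^2\rceil$ and expand in poles. The term $(j,k)$ of $\Theta_p$ is $(c_j/a_j)(1+\xi/p)^{-p-1}$, where $\xi=\nu u_j+i(\nu kw_j-\tau)$. For $k\ge1$ and $\alpha=2\pi k\nu/\tau$ we have $\xi=\nu u_j+i\tau(e^{-y_j}-1)$. If $k\le0$ or the cluster is not near $\alpha$, then $|\mathrm{Im}\,\xi|\ge cB\sqrt p$, and these terms have negligible total. On the polydisc of Step 4,
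$$-(p+1)\log(1+\xi/p)=-\nu u+i\tau y-y^2/(2h^2)+O(B^{18}/R).$$
In the absence of obstructions, therefore,
$$\sum_{\alpha=2\pi k\nu/\tau\in U}\alpha^{-1}\big(\Phi(\alpha,\nu,\tau)+O(R^{-1/2}Z\sqrt\alpha)\big)\quad\text{is negligible.}\tag{9}$$

We put both relations into one form. For (8), let $Y=\nu$, $q=\alpha$, $q_j=a_j$ and $A(q,Y)=\Phi/(Z\sqrt{q_0})$. For (9), let $Y=\tau/(2\pi\nu)$, $q=1/\alpha$, $q_j=1/a_j$ and $A(q,Y)=q\Phi/(Z\sqrt{q_0})$. Here $q_0,Y_0$ correspond to $\alpha_0,\nu_0$. Let $V$ be the set of $q$ corresponding to $U$. In either case
$$|A(q_0,Y_0)|=1,\qquad|A(q,Y)|\le e^2\sqrt{q/q_0},$$
and the relation concerns the sum of $A(Y/l,Y)$ over $Y/l\in V$.

Central clusters have $Q/8\le Y_0/q_C\le\sqrt N$. The two values of $Y_0/q_0$ have product $\tau/2\pi\le\sqrt N$. We use a relation for which $Y_0/q_0\le N^{1/4}$.

For either relation, an obstruction caused by node $j$ implies one of the following:

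- (O1) $|Y/(lq_j)-1|\le20Bh$ for some $l\ge1$, and $q_j\ge(1+\eta)q_0$;
- (O2) $|lY/Y_j-1|\le20B/R$ for some $1\le l\le Q^3$, where $Y_j$ does not depend on $Y$.

Fast nodes give (O1) for (8) and (O2) for (9); for slow nodes it is the other way round. The inequality $q_j\ge(1+\eta)q_0$ follows from the gaps below $T_1,T_2$ and the choice of $L$.

*Step 6. A sieve.* Fix an integer $1\le k\le m^4$ and put $\ell_*=kY_0/q_0$. Consider $Y=\ell q_0/k$ for primes $\ell\in[\ell_*,(1+m^{-18})\ell_*]$. There are at least $\ell_*/m^{19}$ such primes.

Let $q'\ge q_0/(2m^{12})$. Suppose $|Y/(lq')-1|\le20Bh$ for some $l$ not divisible by $\ell$. Then $l/\ell$ lies in a fixed interval of length $O(Bhm^{12})$. Such fractions for different primes are at least $1/(4\ell_*^2)$ apart. So at most $1+\ell_*/\sqrt R$ primes are affected. Discard them for every $q'=q_j$ in this range. This excludes (O1), where $l<\ell$.

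In (O2) the integer $l\ell\le N$ lies in a fixed interval of length at most $\ell_*/\sqrt R$. This affects at most $(1+\ell_*/\sqrt R)\log_2N$ primes for each node. Since $\ell_*\ge Q/9$, some prime survives all exclusions.

For this prime the relation holds. Its terms with $Y/l\ge q_0/m^{12}$ have $\ell\mid l$. They are exactly the terms $A(q_0/r,Y)$ for which $k\mid r$ and
$$r\in\mathcal R=\{r\in\mathbb N:\ r\le m^{12},\ q_0/r\in V\}.$$
The set $\mathcal R$ contains 1 and has at most $m$ elements.

For each cluster, the remaining terms number $O(1+BhY/q_C)$ and are $O(\sqrt{q_C/q_0})$. Their total is $O(m^{-6}+BhN^{3/8})=O(m^{-6})$. By (7) and the inequality of Borwein and Erdélyi, replacing $Y$ by $Y_0$ changes each $A(q_0/r,Y)$ by $O(m^{-6})$. Hence
$$\sum_{r\in\mathcal R,\ k\mid r}A(q_0/r,Y_0)=O(m^{-5})\qquad(k\le m^4).$$

Multiply by the Möbius function of $k$ and sum over $k\le m^4$. The term $r=1$ receives coefficient 1, and the terms with $1<r\le m^4$ receive coefficient 0. The coefficient of a larger $r$ is bounded by its number of divisors, which is $O(r^{1/6})$. We obtain
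$$1=|A(q_0,Y_0)|\le O(m^{-1})+O(m\cdot m^{-4/3}),$$
a contradiction. □

Combining the proposition with (3), (4) and (5) gives the form we need.

**Corollary 4** *Suppose $|g^{(n)}(0)|\le1$ for $N\le n\le2N$, and let $\Lambda(a)=e^{N^{3/2}}\max(1,1/a)^{2N}$. Then $\|C\|\le\Lambda(a_C)$ for every cluster that is not fast. A frequency group with base $\lambda$ has size at most $\Lambda(|\lambda|)$. For fast clusters and $l>L$ we have $F_C(l)\le\Lambda(a_C)e^{-10l}$.*

## 4 Simulation by Rational Splines

We now pass to arbitrary input dimension. Terms that almost coincide on the domain are collected into bundles. Restricting the network to suitable segments shows that every bundle has bounded moments, although its individual coefficients need not be bounded. All members of a bundle are then replaced by the same rational approximation, which preserves their cancellation.

**Theorem 5** *There is an absolute constant $\kappa$ with the following property. Let $K\subset\mathbb R^d$ be compact and convex, let $f$ be a network with $M$ hidden nodes and $|f|\le1$ on $K$, and let $0<\varepsilon<1$. Then $f$ is within $\varepsilon$ on $K$ of a rational spline with at most $4M$ hyperplanes and degree at most $(M+\log(1/\varepsilon))^\kappa$.*

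Absorb into $c_0$ the hidden nodes that are constant on $K$, and use (1) to write $f=c_0+\sum_jc_j\beta(s_j)$. Take $m$ to be the least integer exceeding $2M$, $\log(1/\varepsilon)$ and a large absolute constant.

Choose $T\in[10,11]$ at distance at least $1/(4m)$ from all the numbers $\min_K|s_j|$. Call a node *inner* if $\min_K|s_j|<T$ and *outer* otherwise. By (1) we may assume that outer nodes have $s_j>0$. For them put $\hat s_j=s_j-\min_Ks_j$.

Write $\operatorname{osc}$ for the oscillation on $K$. An affine function $s'$ is *$\theta$-close* to $s$ if
$$|s'-s|\le\theta(1+|s|)\ \text{ on }K\qquad\text{and}\qquad\operatorname{osc}(s'-s)\le\theta\operatorname{osc}s.$$
Link two functions if one is $\sqrt\delta$-close to the other. *Bundles* are the connected components in each of three families:

1. the functions $s_j$ of inner nodes, taken up to sign;
2. the functions $l\hat s_j$ of outer nodes, with $1\le l\le2Q$;
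3. the functions $\hat s_j$ of outer nodes.

A bundle contains each node at most once. Its members $v_i$ are $\delta^{1/3}$-close to a fixed member $v$, after a choice of signs in the first family. Put $\omega=\min(1,\operatorname{osc}v)$.

Each bundle receives a base point $x_0\in K$. For the first kind we take a minimizer of $|v|$. For the other kinds, join two outer nodes if any of their functions are linked. In each resulting component take a minimizer of one $\hat s_j$ as the common base point. Following at most $m$ links shows that $\hat s_j(x_0)\le\delta^{1/3}$ throughout the component.

The coefficient of a member is $c_j$ for the first kind and $c_je^{-ls_j(x_0)}$ for the other kinds. A bundle of the third kind is considered once for each $l>2Q$.

For $x\in K$ put $z_i=v_i(x)-v_i(x_0)$ and $z=v(x)-v(x_0)$. Let $\mu_x$ be the functional with these coefficients and the points
$$\Big(v_i(x_0)-v(x_0),\ \frac{z_i-z}{\omega+|z|}\Big).$$
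The first coordinate is omitted for outer nodes. Both coordinates are $O(\delta^{1/3})$.

**Lemma 6** *For all $x\in K$ we have $\|\mu_x\|\le e^{N^2}\omega^{-2N}$. For the third kind the bound holds with an additional factor $e^{-5l}$.*

**Proof.** Let $K'$ be the convex subset of $K$ where $|v|\le\min_K|v|+1$. Before division by powers of $\omega+|z|$, the moments are homogeneous polynomials in $x-x_0$ of degree less than $m$. If $\operatorname{osc}v\le1$, then $K'=K$. Otherwise, contraction towards $x_0$ by the factor $1/(1+2|z|)$ takes $x$ into $K'$. So we may assume $x\in K'$, where $\omega+|z|$ is comparable to $\omega$.

*Choosing a segment.* Consider $v$ and all functions $v_i\pm l's_{j'}$ with $l'\le2Q$. There are at most $N$ of them. For each such $\Delta$, let $o_\Delta$ be its oscillation on $K'$, and choose $x_\Delta\in K'$ with $|\Delta(x_\Delta)-\Delta(x_0)|\ge o_\Delta/2$. Put
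$$x^*=x_0+\frac1N\sum_\Delta t_\Delta(x_\Delta-x_0),$$
with independent uniform $t_\Delta\in[0,1]$. With positive probability, $|\Delta(x^*)-\Delta(x_0)|\ge N^{-3}o_\Delta$ for all $\Delta$. Then at least half of the points $x'$ between $x$ and $x^*$ satisfy
$$|\Delta(x')-\Delta(x_0)|\ge N^{-5}o_\Delta\quad\text{for all }\Delta.\tag{10}$$
By the Remez inequality it suffices to bound the moments at these points, at a cost $e^{O(m)}$.

Let $g$ be the restriction of $f$ to the segment from $x_0$ to $x'$, parametrized by $[0,1]$. By (10), the nodes of the bundle have slopes of modulus between $\omega N^{-7}$ and $3\omega$.

*Choosing a point.* After denominators are cleared, $g^{(n)}$ minus a constant is a sum of at most $(n+2)^m$ real exponentials. By Descartes' rule, the set where $|g^{(n)}|>e^{N^{3/2}}$ has at most $2(n+2)^m+1$ components. Since $|g|\le1$, an $n$-th difference shows that each has length at most $2ne^{-N^{3/2}/n}$. So there is a point at which $|g^{(n)}|\le e^{N^{3/2}}$ for all $N\le n\le2N$ and no nonconstant $s_j$ vanishes. We apply Corollary 4 at this point to $e^{-N^{3/2}}g$.

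*Comparing the two kinds of links.* We claim that a link of Section 3 never leads out of the bundle. Suppose a member $v_i$, belonging to node $j$, is linked in that sense to node $j'$ or to one of its frequencies. For the corresponding $s'=\pm s_{j'}$ and multiple $l'$, the function $\Delta=l's'-v_i$ changes by $O(\delta\omega)$ along the segment. By (10), $o_\Delta\le\delta^{3/4}\omega$. Contraction towards a minimizer $x_i$ of $|v_i|$ then gives
$$|\Delta-\Delta(x_i)|\le\delta^{2/3}\big(\omega+|v_i-v_i(x_i)|\big)\quad\text{on }K.\tag{11}$$

For the first kind, the link also gives $|\Delta|\le\delta$ at the chosen point. So $s'$ is $\sqrt\delta$-close to $s_j$. By the gap at $T$ the node $j'$ is inner, and it belongs to the bundle.

For the other kinds, (11) shows that $l'(s'-\min_Ks')$ is $\sqrt\delta$-close to $v_i$. Also $s'>0$ at the chosen point. If $j'$ is outer, the claim follows. If it were inner, then $s'\le13$ at that point, so $j'$ would not be fast. The link would then be one between nodes that are not fast. It would force $\min_Ks'-\min_Ks_j=O(\sqrt\delta)$, contrary to the gap at $T$.

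Thus the bundle splits into whole clusters that are not fast (each with one value of $l$), frequency groups, and lines of fast clusters with $l>L$. Corollary 4 bounds each of these. Lemma 1(a) converts the bounds into bounds for the required moments. Moving the coefficients from the chosen point to $x_0$ costs $N^{O(m)}$, times $e^{2l}$ for the third kind. In that kind, fast lines carry the factor $e^{-10l}$, and the other clusters a factor at most $e^{-9l}$ because $s_j\ge10$. □

**Proof of Theorem 5.** Let $D=N^3$, and let $e_D$ be the Taylor polynomial of degree $D$ of the exponential function. Write
$$\beta(s)=\sum_{|k|\le D}\frac1{s-2\pi ik}+\rho(s).$$
The function $\rho$ is holomorphic and $O(D)$ for $|s|\le6D$. We define $\tilde f$ by replacing each $\beta(s_j)$ as follows.

- *Inner node in a bundle with reference $v$.* Use 0 where $v>D$ and $-1$ where $v<-D$. Where $|v|\le D$, keep the fractions and replace $\rho$ by its Taylor polynomial of degree $D$ about $s_j(x_0)$.
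- *Outer node.* With $u=e^{-s_j(x_0)}$ and $y=s_j(x)-s_j(x_0)$, use
$$\sum_{l\le2Q}\frac{u^l}{e_D(ly)}+\sum_{l>2Q}\Big(\frac u{e_D(y)}\Big)^l.$$

The last sum is geometric and hence rational. Near a zero of $s_j$, the fractions with $k=0$ cancel in pairs by (1). So $\tilde f$ is a rational spline with at most $4M$ hyperplanes and degree $O(mQD)\le N^4$.

For one bundle, the error at $x$ is $\mu_x(\psi)$, where $\psi$ is the error of a single replacement as a function of the two coordinates. We bound $\psi$ on the polydisc of radius $D^{-2}$. There the increment $\zeta$ satisfies $|\zeta-z|\le(\omega+|z|)/D^2$. If $\omega<1$, then $|\zeta|\le2\omega$.

For an inner bundle the Taylor remainder is $O(D)(|\zeta|/5D)^D$, with $|\zeta|\le2D$. If $|v(x)|>D$, then $\omega=1$ and the error is $O(e^{-D/2})$.

For an outer bundle we have $\mathrm{Re}\,\zeta\ge-1/100$. If $|\zeta|\le D/10$, then
$$|e^{-\zeta}-1/e_D(\zeta)|=O\big((e|\zeta|/D)^D\big).$$
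Otherwise $\omega=1$ and $|\arg\zeta|\le1/D$, so both terms are $O(e^{-D/11})$.

In every case $|\psi|\le e^{-D/20}\omega^{2N}$, with an additional factor $l2^l$ for the third kind. Lemmas 1(a) and 6, summed over the bundles and over $l$, give
$$|f-\tilde f|\le N^{O(m)}e^{N^2-D/20}\le e^{-m}\le\varepsilon.\qquad\square$$

## 5 Bounds on Dimension and Network Size

The degree in Theorem 5 is a high power of $M$. However, only its logarithm enters the dimension, because the construction introduces few new parameters.

**Theorem 7** *Let $K\subset\mathbb R^d$ be compact and convex, and let $0<\gamma<1$. The networks with $M$ hidden nodes that are bounded by 1 on $K$ have fat-shattering dimension $O\big(W\log(M+\log(1/\gamma))\big)$ on $K$ at scale $\gamma$.*

**Proof.** Let $P\ge3W$ points be $\gamma$-shattered, and construct $\tilde f$ with $\varepsilon=\gamma/2$. Then the numbers $\tilde f(x_i)-r_i$ take all $2^P$ sign patterns.

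The spline is determined by the $W$ parameters of $f$, the two reals $s_j(x_0)$ and $e^{-s_j(x_0)}$ for each of at most $2M$ nodes, and discrete data. The discrete data record for each node whether it is absent, inner or outer, its sign, its reference node, and whether $s_j(x_0)=0$. They take $M^{O(M)}$ values. The Taylor coefficients of $\rho$ are rational in the two additional reals, or constants if $s_j(x_0)=0$. We regard all the real parameters, at most $3W$ in number, as independent.

Fix the discrete data. The cells containing the $x_i$ are determined by the signs of $4MP$ affine functions of the parameters. Given these signs, each $\tilde f(x_i)-r_i$ is a rational function of the parameters of degree $\Delta=(M+\log(1/\gamma))^{O(1)}$. Here we cancel the paired fractions with $k=0$ whenever both are present. Two applications of Warren's bound give
$$2^P\le M^{O(M)}\big(O(M\Delta P/W)\big)^{6W}.$$
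Hence $P=O(W\log\Delta)$. □

If $K$ has interior and $\gamma\le1/(2M)$, Baum's construction with thin slabs [3] shatters $d\lfloor M/2\rfloor$ points. In this range the bound is therefore optimal up to its logarithmic factor.

We turn to individual functions. For continuous $F:[0,1]\to[-1,1]$, let $\mathrm{size}(F,\varepsilon)$ be the least $M\ge2$ such that a network with $M$ hidden nodes is uniformly within $\varepsilon$ of $F$. Let $\mathrm{rat}(F,\varepsilon)$ be the least $r\ge2$ such that a rational spline of degree $r$ with at most $r$ knots is.

**Theorem 8** *There is an absolute constant $\kappa'$ such that, for every such $F$ and $0<\varepsilon<1/2$,*
$$\mathrm{rat}(F,2\varepsilon)\le\big(\mathrm{size}(F,\varepsilon)+\log(1/\varepsilon)\big)^{\kappa'},\qquad \mathrm{size}(F,3\varepsilon)\le\big(\mathrm{rat}(F,\varepsilon)+\log(1/\varepsilon)\big)^{\kappa'}.$$

**Proof.** The first inequality follows from Theorem 5 applied to half the approximating network.

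For the second, put $r=\mathrm{rat}(F,\varepsilon)$. Correct each piece of the spline by a linear function so that it agrees with $F$ at its endpoints. The result is continuous and within $2\varepsilon$ of $F$. Up to a constant, it is the sum of its pieces, each continued to $\mathbb R$ by constants. It suffices to approximate each continued piece $\phi$ within $\varepsilon'=\varepsilon/r^{O(1)}$. We may assume that $\phi$ is not constant.

Let $\mathcal Z$ be the multiset of the $O(r)$ zeros and poles of $\phi'$. Subdivide the piece at their real parts and then at midpoints. After an affine change of variable, we may assume that the piece is $[0,1]$ and that $|x-z|\ge x$ for $x\in[0,1]$ and $z\in\mathcal Z$. On the disc of radius $cx/r$ about $x$, the modulus of $\phi'$ varies by at most a factor 2. As $|\phi|\le2$ on $[0,1]$, it follows that $x|\phi'(x)|=O(r)$.

Take a partition of unity $\vartheta_i$ on $(0,1)$, supported on intervals $I_i$ that shrink dyadically towards both endpoints, with $|\vartheta_i^{(n)}|\le O(1)^n\,n!^2|I_i|^{-n}$. The continued piece is $\phi(0)+\sum_i\phi_i$, where $\phi_i(x)=\int_{-\infty}^x\vartheta_i\phi'$. By Cauchy's estimates,
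$$|\phi_i^{(n)}|\le O(r)^n\,n!^2\,|I_i|^{-n}\qquad(n\ge1).\tag{12}$$

Only $O(r\log(r/\varepsilon'))$ of the $\phi_i$ are needed. Near 1 their sizes decrease geometrically. Near 0, keep the $O(r\log r)$ dyadic scales within a factor $r/c$ of some $|z|$ with $z\in\mathcal Z$. The other scales form $O(r)$ runs.

On the complex annulus of a run, $\phi'(x)=\lambda x^k(1+\theta(x))$ with an integer $k$ and $|\theta|\le1/2$. Since $\oint\phi'=0$, we have $k\ne-1$. Thus $x|\phi'(x)|$, which is $O(r)$, decays geometrically from one end of the run. All but $O(\log(r/\varepsilon'))$ of its scales can be dropped.

Finally, rescale $I_i$ to $[-1,1]$ and write $\phi_i=H\circ\sigma$. The function $H$ is constant near 0 and near 1, and (12) gives $|H^{(n)}|\le O(r)^nn!^2$. Apply Jackson's theorem with $n$ of order $\log(r/\varepsilon')$. It approximates $H$ to the required accuracy by a polynomial of degree $q=O(r\log^2(r/\varepsilon'))$.

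A polynomial of degree $q$ in $\sigma$ is a linear combination of $1,\sigma,\sigma',\dots,\sigma^{(q-1)}$. By taking difference quotients, it is a uniform limit on $\mathbb R$ of networks with $q$ hidden nodes. □

Every lower bound for rational splines now becomes a lower bound for networks with unrestricted weights. We record three examples.

**Corollary 9** *With one hidden layer and arbitrary weights, uniform approximation on $[0,1]$ within $1/3$ requires $2^{\Omega(n)}$ nodes for $p_n$ and $A^{\Omega(1)}$ nodes for $\sin(Ax)$. Approximating the fixed function $x\sin(1/x)$ within $\varepsilon$ requires $\varepsilon^{-\Omega(1)}$ nodes.*

**Proof.** A rational spline of degree $r$ with $r$ knots crosses a given level $O(r^2)$ times. Apply Theorem 5 to half the network, with error $1/20$ in the first two cases and $\varepsilon$ in the third, and double the resulting spline. It must cross a fixed level at least $2^n$, $\Omega(A)$ and $\Omega(1/\varepsilon)$ times, respectively. □

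For one hidden layer, the second bound is the one claimed by DasGupta and Schnitger [5], here without restrictions on the weights. The first contrasts with the $O(n)$ nodes that suffice for $p_n$ when $n$ approximations of $4x(1-x)$ are composed.

## 6 Conclusions and Open Questions

For one hidden layer, a bound on the output over a convex domain can take the place of a bound on the weights. It yields a simulation by rational splines in every dimension, a nearly linear fat-shattering dimension, and on an interval a characterization of network size up to a polynomial.

The exponent produced by our proof is in the millions, and we have not tried to reduce it. It affects only the constant in Theorem 7, but it makes Theorem 8 and Corollary 9 purely asymptotic. Its true value is open.

Theorem 7 needs a margin relative to the supremum of the output, although the margin enters only through a double logarithm. It does not settle whether the VC dimension itself is nearly linear for real inputs.

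Finally, the proof uses that the poles and the frequencies of a node form arithmetic progressions. This structure is lost in a second hidden layer. The size needed for $p_n$ with several hidden layers and unrestricted weights remains undetermined.
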